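\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title[Admissibility under order restriction]{A Necessary and Sufficient Condition for Improving Equivariant Estimators of Order Restricted Location/Scale Parameters Under a General Loss Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}
Garg and Misra (2021a) gave a sufficient condition under which an equivariant estimator of one of two ordered location/scale parameters can be improved by truncation. We obtain a condition that is both necessary and sufficient, for a general bivariate model and a general convex loss. Under regularity conditions on the model and on the tail of the estimator, no equivariant improvement exists if, and only if, the estimator is generalized Bayes for a prior of moderate growth and passes an integral test. The test involves the model and the loss through two constants, and the prior need not be smooth. For a large class of location estimators the criterion also decides admissibility among all estimators. We further show, with no condition on the tail, that the truncated estimators are in general inadmissible themselves, and we construct estimators that dominate them. Normal, exponential and gamma models serve as illustrations.
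\\~\\ \textbf{Keywords:} Admissibility; Convex loss; Equivariant estimator; Generalized Bayes estimator; Integral test; Restricted parameter space.

\section{\textbf{Introduction}}

The design of an experiment often tells us that two parameters satisfy $\theta_1\le\theta_2$. The guaranteed life of a component under heavy stress cannot exceed its guaranteed life under light stress. In a one-way random effects model, the expected mean square within groups cannot exceed the one between groups. One then wants to know whether a given estimator makes full use of this information. Robertson et al. (1988) and van Eeden (2006) survey the subject.

Most of the available results are sufficient conditions for improvement, derived by the methods of Stein (1964) and Brewster and Zidek (1974). Vijayasree et al. (1995) treated exponential populations. Kubokawa and Saleh (1994), Garg and Misra (2021b) and Hamura and Kubokawa (2022) improved on the usual unrestricted estimators in general models. Garg and Misra (2021a) dealt with an arbitrary equivariant estimator, a general bivariate density and a general convex loss. Their main result, Theorem 2.1.1, says that an estimator which leaves the band swept out by the conditional risk minimizers is dominated by its truncation to that band. It gives no information about estimators inside the band, and these include the truncated estimators. Later, Garg and Misra (2022) settled admissibility within one-parameter classes of isotonic estimators under squared error loss, and Garg and Misra (2023) carried the truncation argument over to simultaneous estimation.

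Results in the converse direction are known mainly for the normal distribution with squared error loss. There, admissible estimators are generalized Bayes (Sacks (1963), Brown (1971)), and Brown (1971) gave an integral test for their admissibility; see Cohen and Sackrowitz (1970) for ordered means. For other location models, Farrell (1964) and Berger (1976) gave sufficient conditions for admissibility in terms of the prior, and Brown (1979) proposed a general heuristic based on differential inequalities. Charras and van Eeden (1991) proved inadmissibility of estimators that take values on the boundary of a truncated parameter space. Shao and Strawderman (1996) found explicit improvements on the maximum likelihood estimator (MLE) of a positive normal mean. We know of no necessary and sufficient condition in the general bivariate setting.

This paper supplies one (Theorem 2.1.1). An equivariant estimator with a regular tail can be improved equivariantly for exactly two reasons. Either it fails to solve a Bayes equation, or it stays too far on one side of the best location/scale equivariant estimator (BLEE/BSEE) when the two observations are far apart. Leaving the band is a special case of the first reason. Truncation cannot detect the second, and for it we give a dominating estimator in closed form. Theorem 2.1.2 extends the criterion to non-equivariant competitors. Theorem 2.1.3 needs no tail condition and improves on the truncated estimators themselves. It applies, for example, to the improved BLEEs and BSEEs of the exponential and gamma models.

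Several ideas in the proofs are borrowed. The risk expansion is a rigorous version, for this problem, of the heuristic of Brown (1979). The principle that an improvement near infinity forces either inadmissibility or a prior of controlled growth is due to Brown (1980). Admissibility is proved by the method of Blyth (1951), with cut-offs of the kind used by Brown and Hwang (1982). The perturbation in Theorem 2.1.3 is in the spirit of Shao and Strawderman (1996). The main additional difficulty is that the prior obtained in the necessity part is an arbitrary measure. The regularity needed for Blyth's method must therefore be extracted from the Bayes equation.

Section 2 treats location parameters and contains the main proofs. Section 3 treats scale parameters. Examples follow the theorems in each case, and Section 4 records what is left open.

\section{\textbf{Admissible and Improved Estimators for Location Parameters}}

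Let $\mathbf X=(X_1,X_2)$ have the density $f(x_1-\theta_1,x_2-\theta_2)$, where $f$ is known and $\boldsymbol\theta=(\theta_1,\theta_2)$ lies in $\Theta_0=\{\boldsymbol\theta\in\Re^2:\theta_1\le\theta_2\}$. An estimate $\hat\theta$ of $\theta_i$ incurs the loss $W(\hat\theta-\theta_i)$, where

\head{(C1):} $W(0)=0$, and $W$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$;

\head{(C2):} $W$ is convex.
\medskip

Put $D=X_2-X_1$ and $\lambda=\theta_2-\theta_1\ge0$. The estimators of $\theta_i$ that are equivariant under a common shift of $X_1$ and $X_2$ are $\delta_\psi(\mathbf X)=X_i-\psi(D)$, with $\psi$ measurable. Their risk depends on $\boldsymbol\theta$ through $\lambda$ and is denoted by $R(\lambda,\psi)$. The estimator under study is always assumed to have finite risk. We call $\delta_\psi$ \emph{E-admissible} if no equivariant estimator dominates it on $\Theta_0$, and \emph{admissible} if no estimator at all does. By Jensen's inequality, randomized estimators can be ignored.

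We write $\br{x}=1+|x|$ and often use the inequality
\[
\br{x+y}^s\le\br{x}^s\br{y}^{|s|},\qquad s\in\Re. \tag{2.1}
\]
The letters $C$ and $\kappa$ denote positive constants that may change from line to line. The following lemma lets us replace the tail of an estimator by a Lipschitz function.

\head{Lemma 2.1.} Let $e(t)=b(t)/t+O(t^{-2})$ as $t\to\infty$, where $b$ has bounded variation on a half-line and $b(t)\to1$. Then there are locally Lipschitz functions $\varphi^-\le e\le\varphi^+$ on a half-line such that $t\varphi^\pm(t)\to1$, $(\varphi^\pm)'(t)=O(t^{-2})$ and $\int^\infty(\varphi^+-\varphi^-)\,dt<\infty$.

\begin{proof}
Write $b=b_1-b_2$ with $b_1,b_2$ bounded and non-increasing. Put
\[
b_j^-(t)=\frac1{\log2}\int_t^{2t}b_j(s)\frac{ds}{s},\qquad b_j^+(t)=b_j^-(t/2).
\]
Then $b_j^-\le b_j\le b_j^+$, the three functions have the same limit, and $(b_j^\pm)'=O(1/t)$. The integral $\int^\infty(b_j^+-b_j^-)\,dt/t$ telescopes and is finite. Take $\varphi^\pm=(b_1^\pm-b_2^\mp)/t\pm Ct^{-2}$.
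\end{proof}

\subsection{\textbf{Estimation of the Smaller Location Parameter $\theta_1$}}
\mbox{}\medskip

The risk of $\delta_\psi(\mathbf X)=X_1-\psi(D)$ is
\[
R(\lambda,\psi)=\int r(\psi(t),t-\lambda)\,dt, \tag{2.1.1}
\]
where $r(c,v)=\int W(s-c)f(s,s+v)\,ds$. The variable $c$ ranges over an open interval $\mathcal I$, which is $\Re$ here and $(0,\infty)$ in Section 3. Primes on $r$ denote derivatives in $c$. Let $c_0$ minimize $\int r(c,v)\,dv$, so that $X_1-c_0$ is the BLEE. We make the following assumptions.

\head{(A1):} $r$ is finite and continuous. For every $v$, $r(\cdot,v)$ is strictly convex, and its minimizer $\psi_0(v)$ is a monotone, non-constant function of $v$.

\head{(A2):} For every $c$, $r(c,v)=O(\br v^{-10})$.

\head{(A3):} For $c$ in a neighbourhood of $c_0$, the derivatives $r''$ and $r'''$ exist and are bounded in absolute value by $C\br v^{-10}$. On this neighbourhood, $r''$ is bounded away from zero when $v$ is restricted to a bounded set.
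\medskip

The conditional risk minimizer $\psi_\lambda(t)$ of Garg and Misra (2021a) is $\psi_0(t-\lambda)$. Their band at $t$ is therefore the interval between $\psi_0(t)$ and $\psi_0(-\infty)$. The monotonicity in (A1) is the conclusion of their Theorem 2.1.2.

Since $W$ has at most countably many kinks, $k(c,v)=r'(c,v)$ exists everywhere. By convexity, $k$ and $\psi_0$ are continuous, and $r+|k|\le C\br v^{-10}$ uniformly for $c$ in compact sets. The function $k(c_0,v)$ has the sign of $c_0-\psi_0(v)$ and has integral zero. Hence it takes both signs, and there is a $v_0$ such that $(v-v_0)k(c_0,v)$ does not change sign. It follows that
\[
\beta=\int v\,k(c_0,v)\,dv\ne0,\qquad \gamma=\int r''(c_0,v)\,dv>0 .
\]
We measure the distance of $\delta_\psi$ from the BLEE by
\[
e_\psi(t)=\frac{\gamma}{\beta}\,\{\psi(t)-c_0\}.
\]
We say that $\delta_\psi$ has a \emph{regular tail} if $a=\lim_{t\to\infty}te_\psi(t)$ exists in $[-\infty,\infty]$ and, in the single case $a=1$, $e_\psi$ satisfies the hypothesis of Lemma 2.1. It is enough, for instance, that $t\{\psi(t)-c_0\}$ be eventually monotone. Nothing is required of $\psi$ on any half-line $(-\infty,T]$.

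The criterion consists of a Bayes equation and a tail test.

\head{(B):} There is a non-zero measure $\pi$ on $[0,\infty)$, with $\int\br\lambda^{-3}\pi(d\lambda)<\infty$, such that
\[
\int k(\psi(t),t-\lambda)\,\pi(d\lambda)=0\quad\text{for almost every }t.
\]

\head{(T):} For all large $T$, $\displaystyle\int_T^\infty\exp\Big\{-\int_T^te_\psi(s)\,ds\Big\}\,dt=\infty$.
\medskip

Condition (B) says that $\delta_\psi$ is generalized Bayes for the prior $d\theta_1\,\pi(d\lambda)$. Condition (T) holds if $a<1$ and fails if $a>1$.

In the proofs we use $\gamma(c-c_0)/\beta$ as the variable in place of $c$, and we multiply $r$ by $\gamma/\beta^2$. After this \emph{normalization}, $c_0=0$, $\beta=\gamma=1$, $e_\psi=\psi$, the function $\psi_0$ is non-increasing, and $(v-v_0)k(0,v)\ge0$. Fix an interval $J=[-2d,2d]$ on which (A3) holds, and define
\[
K(v)=\int_v^\infty k(0,u)\,du=-\int_{-\infty}^vk(0,u)\,du .
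\]
As $k(0,u)$ is positive near $+\infty$ and negative near $-\infty$, we have $0<K(v)\le C\br v^{-9}$. Also $\int K=\beta=1$.

\head{Lemma 2.1.1.} Suppose that (A1)--(A3) hold, in normalized form, and let $-1\le b\le1$. Let $\varphi:\Re\to J$ and $y:\Re\to\Re$ be locally Lipschitz, with
\[
|\varphi|+\br t|\varphi'|\le C_0\br t^{-1},\qquad |y|+\br t|y'|\le C_0\br t^{b}.
\]
Then
\[
\int y(t)\,k(\varphi(t),t-\lambda)\,dt=\int(y'+\varphi y)(t)\,K(t-\lambda)\,dt+O(\br\lambda^{b-2}). \tag{2.1.2}
\]
If $b=-1$ and $\varphi+y$ also takes values in $J$, then, for $0<\varepsilon\le1$,
\[
\frac{R(\lambda,\varphi+\varepsilon y)-R(\lambda,\varphi)}{\varepsilon}
=\int\Big(y'+\varphi y+\frac\varepsilon2y^2\Big)(t)\,K(t-\lambda)\,dt+O(\br\lambda^{-3}). \tag{2.1.3}
\]
The implied constants depend only on $C_0$ and $r$.

\begin{proof}
By (A3), $k(\varphi,v)=-K'(v)+\varphi\,r''(0,v)+O(\varphi^2\br v^{-10})$. After integration by parts, the first term contributes $\int y'(t)K(t-\lambda)\,dt$. By (2.1), the last term contributes $O(\br\lambda^{b-2})$. Both $r''(0,\cdot)$ and $K$ have integral one. So the error made by replacing the former with the latter in the middle term is
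\[
\int\{(\varphi y)(\lambda+v)-(\varphi y)(\lambda)\}\{r''(0,v)-K(v)\}\,dv .
\]
Since $|(\varphi y)'|\le C\br t^{b-2}$, the first factor is $O(\br\lambda^{b-2}\br v^4)$. The second is $O(\br v^{-9})$. This proves (2.1.2). To obtain (2.1.3), apply (2.1.2) with $\varphi+\tau y$ in place of $\varphi$ and average over $\tau\in[0,\varepsilon]$.
\end{proof}

When $\varphi$ or $y$ is specified below only for large $t$, we keep it on $[T,\infty)$, set it to zero on $(-\infty,T-1]$, and interpolate linearly. We take $T$ so large that the function is bounded by $d$ if it tends to zero. We choose $T$ first for $\varphi$ and then, larger, for $y$. Thus an inequality between $\psi$ and $\varphi$ that is valid for large $t$ is valid wherever $y\ne0$.

\head{Theorem 2.1.1.} Suppose that (C1), (C2) and (A1)--(A3) hold, and let $\delta_\psi$ have a regular tail. Then $\delta_\psi$ is E-admissible if, and only if, both (B) and (T) hold. If either fails, some equivariant estimator has strictly smaller risk at every $\boldsymbol\theta\in\Theta_0$. If (T) fails, one such estimator is obtained by replacing $\psi$ with $\psi-(\beta/\gamma)H$, where $H$ is given by (2.1.4) and $n$ is sufficiently large.

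\begin{proof}
We work in normalized form. For a given $\varphi$, put $w(t)=\exp(-\int_0^t\varphi)$. We use repeatedly that, for $h\ge0$, the increment $r(c+h,v)-r(c,v)$ is non-decreasing in $c$.

\medskip\noindent\emph{Step 1: improvement when (T) fails.} There is a $\varphi\ge0$ as in Lemma 2.1.1 such that $\varphi\le\psi$ for large $t$, $t\varphi(t)\to a'\in[1,5/4]$ and $\int_0^\infty w<\infty$. Indeed, if $a>1$ take $\varphi=a'/t$ with $1<a'<\min(a,5/4)$. If $a=1$ take $\varphi^-$ from Lemma 2.1. Then $w(t)=t^{-a'+o(1)}$. Also $tw(t)\to0$, because $w$ is non-increasing and integrable. Define
\[
H(t)=w(t)\int_n^tw(s)\,ds\quad(t\ge n),\qquad H(t)=0\quad(t<n). \tag{2.1.4}
\]
For large $n$ we have $0\le H\le\min(w,\varphi)$, and $H'=w^2-\varphi H$ on $(n,\infty)$. Hence (2.1.3) applies to $y=-H$, with $C_0$ independent of $n$, and
\begin{align*}
R(\lambda,\psi)-R(\lambda,\psi-H)&\ge R(\lambda,\varphi)-R(\lambda,\varphi-H)\\
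&=\int_n^\infty\Big(w^2-\frac{H^2}2\Big)(t)\,K(t-\lambda)\,dt+O(\br\lambda^{-3}).
\end{align*}
If $\lambda\ge n-v_0$, the integral is at least $\kappa\,w(\lambda+v_0+1)^2\ge\kappa\lambda^{-11/4}$. So the difference is positive for all such $\lambda$ once $n$ is large. If $\lambda<n-v_0$ and $t>n$, then $k(0,t-\lambda)\ge0$, so $r(\cdot,t-\lambda)$ is strictly increasing for $c\ge0$. As $0\le\varphi-H<\varphi$ on $(n,\infty)$, we again get $R(\lambda,\varphi)>R(\lambda,\varphi-H)$.

\medskip\noindent\emph{Step 2: improvement when (T) holds and (B) fails.} Take $\varphi=1/t$ if $a<1$, and $\varphi=\varphi^+$ if $a=1$. Then $\psi\le\varphi$ for large $t$, $t\varphi(t)\to1$ and $\int_0^\infty w=\infty$. For large $t$ put $y(t)=w(t)/\int_0^tw$. Then
\[
y'+\varphi y=-y^2,\qquad y(t)\le1/t,\qquad y(t)=t^{-1+o(1)},\qquad\int^\infty y=\infty . \tag{2.1.5}
\]
By (2.1.3), for all large $\lambda$ and all $\varepsilon\in(0,1]$,
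\[
G^\varepsilon(\lambda):=\varepsilon^{-1}\{R(\lambda,\varphi)-R(\lambda,\varphi+\varepsilon y)\}\ge\lambda^{-5/2}.
\]
As $\varepsilon\to0$, $G^\varepsilon$ converges locally uniformly to the continuous function $G(\lambda)=-\int y(t)k(\varphi(t),t-\lambda)\,dt$. Hence $G(\lambda)\ge\lambda^{-5/2}$ for large $\lambda$.

Let $\mathcal H$ be the linear space of bounded measurable functions $h$ that vanish outside some bounded set on which $\psi$ stays in a compact subset of $\mathcal I$. For $h\in\mathcal H$, the function $G_h^\varepsilon(\lambda)=\varepsilon^{-1}\{R(\lambda,\psi)-R(\lambda,\psi+\varepsilon h)\}$ is $O(\br\lambda^{-10})$, uniformly for small $\varepsilon$. It converges locally uniformly to the continuous function
\[
G_h(\lambda)=-\int h(t)\,k(\psi(t),t-\lambda)\,dt. \tag{2.1.6}
\]

We claim that $G+G_h>0$ on $[0,\infty)$ for some $h\in\mathcal H$. Suppose not, and let $\omega(\lambda)=\max\{G(\lambda),\br\lambda^{-3}\}$. The functions $(G+G_h)/\omega$ extend continuously to $[0,\infty]$, with value $1$ at $\infty$. They form an affine subspace of $C[0,\infty]$ that misses the open convex cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\nu$ on $[0,\infty]$ with
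\[
\int\frac{G+G_h}{\omega}\,d\nu\le0\quad\text{for all }h\in\mathcal H .
\]
Thus $\nu$ is not concentrated at $\infty$, and by linearity $\int(G_h/\omega)\,d\nu=0$ for all $h$. Put $\pi(d\lambda)=\nu(d\lambda)/\omega(\lambda)$ on $[0,\infty)$. Then $\pi\neq0$, $\int\br\lambda^{-3}d\pi\le1$, and $\int G_h\,d\pi=0$ for all $h\in\mathcal H$. By Fubini's theorem (B) holds, which is a contradiction.

For the $h$ just found, convexity and the inequality $\psi\le\varphi$ on $\{y>0\}$ give
\[
R(\lambda,\psi)-R\Big(\lambda,\psi+\frac\varepsilon2(y+h)\Big)\ge\frac\varepsilon2\{G^\varepsilon(\lambda)+G_h^\varepsilon(\lambda)\}.
\]
There is an $L$ such that the right side is positive for all $\lambda\ge L$ and all small $\varepsilon$. By uniform convergence it is also positive on $[0,L]$ for small $\varepsilon$.

\medskip\noindent\emph{Step 3: growth of the prior.} From now on assume (B) and (T). Put
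\[
F_t(c)=\int r(c,t-\lambda)\,\pi(d\lambda),\qquad M(t)=\int K(t-\lambda)\,\pi(d\lambda),
\]
and $P(t)=\int\br{t-\lambda}^{-6}\pi(d\lambda)$. These are finite, $F_t$ is strictly convex, and $F_t'(\psi(t))=0$ outside a null set, which we ignore.

Let $\varphi$ and $y\ge0$ be as in Lemma 2.1.1, cut off on the left as agreed. Suppose that $\psi\le\varphi$ on $\{y>0\}$, that $y'+\varphi y\le0$ for large $t$, and that $\int\br\lambda^{b-2}d\pi<\infty$. We claim that
\[
\int^\infty|y'+\varphi y|\,M\,dt<\infty. \tag{2.1.7}
\]
Let $\chi_n$ be $1$ on $(-\infty,n]$, $0$ on $[2n,\infty)$ and linear in between. The functions $y\chi_n$ satisfy the bounds of Lemma 2.1.1 uniformly in $n$, and $y\chi_n'\le0$. Integrating (2.1.2) with respect to $\pi$, we get
\[
0=\int y\chi_nF_t'(\psi(t))\,dt\le\int y\chi_nF_t'(\varphi(t))\,dt\le\int\chi_n(y'+\varphi y)M\,dt+C .
\]
Monotone convergence gives (2.1.7). In particular, the function $y$ of (2.1.5) satisfies
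\[
\int^\infty y^2M\,dt<\infty. \tag{2.1.8}
\]

Since $K>0$, finiteness of $\int^\infty t^sM\,dt$ implies finiteness of $\int\br\lambda^sd\pi$. If $a<-1$, take $\varphi=a'/t$ with $a<a'<-1$, and apply (2.1.7) to $y=t^b$ for $b=-1,0,1$ in turn. Each application gives $\int\br\lambda^{b-1}d\pi<\infty$, which is the hypothesis of the next. So $\pi$ is finite when $a<-1$.

\medskip\noindent\emph{Step 4: local regularity of the prior.} We show that there is a set $\mathcal G$ of large values of $t$ such that $\int_{\Re\setminus\mathcal G}P\,dt<\infty$ and
\[
|\psi(t)|\le d,\qquad P(t)\le CM(t),\qquad F_t''\ge\kappa P(t)\ \text{ on }J,\qquad t\in\mathcal G. \tag{2.1.9}
\]
If $a<-1$, take $\mathcal G=\emptyset$. Otherwise $|\psi(s)|\le C/s$ for large $s$. Put $Q(s)=\int\br{s-\lambda}^{-10}\pi(d\lambda)$. By (2.1),
\[
\int\br{t-s}^{-6}Q(s)\,ds\le CP(t),\qquad\int\br s^{-3}Q(s)\,ds<\infty .
\]
We have $M'(s)=-F_s'(0)$, so $|M'|\le CQ$ everywhere. For large $s$, the Bayes equation and (A3) give the better bound
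\[
|M'(s)|=|F_s'(\psi(s))-F_s'(0)|\le CQ(s)/s .
\]
Using (2.1) and then $M(s)=M(t)+\int_t^sM'$, we obtain
\[
P(t)\le C\int\br{t-s}^{-6}M(s)\,ds\le CM(t)+C\int\br{t-s}^{-5}|M'(s)|\,ds .
\]
Let $0<\varepsilon<1/2$ and let $t\geq1/\varepsilon$ be large. On $|s-t|\le\varepsilon t$ we have $\br{t-s}/s\le4\varepsilon$. So this range contributes at most $C\varepsilon P(t)$, with $C$ independent of $\varepsilon$. On $|s-t|>\varepsilon t$ we have $\br{t-s}^{-5}\le C_\varepsilon t^{-2}\br s^{-3}$, so this range contributes at most $C_\varepsilon t^{-2}$. Fixing a small $\varepsilon$, we find a large $T_1$ such that
\[
P(t)\le C\{M(t)+t^{-2}\},\qquad t\ge T_1 .
\]
Let $\mathcal G=\{t\ge T_1:M(t)\ge t^{-2}\}$. Then $P\le CM$ on $\mathcal G$ and $P\le Ct^{-2}$ on $[T_1,\infty)\setminus\mathcal G$. Also $\int_{-\infty}^{T_1}P\,dt\le C\int\br\lambda^{-5}d\pi<\infty$. Finally, $K\le C\br v^{-9}$ gives
\[
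M(t)\le C\pi([t-L,t+L])+CL^{-3}P(t)
\]
for every $L\ge1$. For a fixed large $L$ it follows that $\pi([t-L,t+L])\ge\kappa P(t)$ on $\mathcal G$. The last bound in (2.1.9) now follows from (A3).

\medskip\noindent\emph{Step 5: E-admissibility.} With $y$ as in (2.1.5), put $Y(t)=\int_{-\infty}^ty$ and $\zeta_n=\max(0,1-Y/n)$. The measures $\zeta_n^2\pi$ are finite and increase to $\pi$. Define $F_{t,n}$ as $F_t$ with $\zeta_n^2\pi$ in place of $\pi$, and let
\[
\Delta_n(t)=F_{t,n}(\psi(t))-\inf_cF_{t,n}(c).
\]
We show that $\int\Delta_n\,dt\to0$. The convex functions $F_{t,n}$ increase to $F_t$, which has a strict minimum at $\psi(t)$. So $\Delta_n(t)\to0$. Since $\Delta_n(t)\le F_t(\psi(t))\le F_t(0)\le CP(t)$, dominated convergence disposes of $\Re\setminus\mathcal G$.

For $t\in\mathcal G$, put $u=\zeta_n(t)$ and $\eta=y(t)/n$. Then $|\zeta_n(\lambda)-u|\le C\eta\br{t-\lambda}^2$. For $|t-\lambda|\le t/2$ this follows from $|y'(s)|\le Cy(s)/s$. For $|t-\lambda|>t/2$ it follows from $|Y(\lambda)-Y(t)|\le C\log(2+3|t-\lambda|)$ and $y(t)\ge\kappa\br{t-\lambda}^{-3/2}$. Consequently,
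\[
|F_{t,n}-u^2F_t|+|F_{t,n}'-u^2F_t'|\le C(u\eta+\eta^2)P(t)\quad\text{on }J. \tag{2.1.10}
\]
Choose a large constant $C_1$, and put $\Lambda=\max(1,C_1/d)$. If $u>\Lambda\eta$, the points $\psi(t)\pm C_1\eta/u$ lie in $J$. By (2.1.9) and (2.1.10), $F'_{t,n}$ has the signs $\pm$ at these points. Its zero lies between them, and
\[
\Delta_n(t)\le|F_{t,n}'(\psi(t))|\,C_1\eta/u\le C\eta^2P(t).
\]
If $u\le\Lambda\eta$, then $\Delta_n(t)\le F_{t,n}(\psi(t))\le C\eta^2P(t)$ by (2.1.10). Hence, by (2.1.8),
\[
\int_{\mathcal G}\Delta_n\,dt\le Cn^{-2}\int_{\mathcal G}y^2M\,dt\to0 .
\]

Now suppose that $R(\lambda,\tilde\psi)\le R(\lambda,\psi)$ for all $\lambda\ge0$. Then
\[
\int F_{t,n}(\tilde\psi(t))\,dt\le\int F_{t,n}(\psi(t))\,dt\le\int\{F_{t,n}(0)+\Delta_n(t)\}\,dt<\infty,
\]
and therefore
\[
\int\Big\{\frac{F_{t,n}(\psi(t))+F_{t,n}(\tilde\psi(t))}2-F_{t,n}\Big(\frac{\psi(t)+\tilde\psi(t)}2\Big)\Big\}\,dt\le\int\Delta_n\,dt\to0 .
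\]
The integrand on the left is non-negative and increases to the same expression for $F_t$. As $F_t$ is strictly convex, $\tilde\psi=\psi$ almost everywhere. Thus $\delta_\psi$ is E-admissible.
\end{proof}

\head{Remark 2.1.1.} If $\psi(t)$ lies outside the band, then $k(\psi(t),t-\lambda)$ has the same strict sign for all $\lambda\ge0$. So (B) fails whenever the condition of Garg and Misra (2021a) applies. Steps 1 and 2 use only one-sided bounds on $\psi$. Hence, whether or not its tail is regular, $\delta_\psi$ is inadmissible if $\liminf te_\psi(t)>1$, and also if $\limsup te_\psi(t)<1$ and (B) fails.
\medskip

The next corollary shows that, in every model considered, (T) does not follow from (B) and the critical value $a=1$ is attained.

\head{Corollary 2.1.1.} Suppose that (C1), (C2) and (A1)--(A3) hold, and let $-1<q<2$. The generalized Bayes estimator for $\pi(d\lambda)=\lambda^qd\lambda$ satisfies $e_\psi(t)=q/t+O(t^{-2})$. It is E-admissible if, and only if, $q\le1$.

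\begin{proof}
In normalized form, uniformly for $c\in J$,
\[
t^{-q}F_t'(c)=\int_{-\infty}^tk(c,v)\Big(1-\frac vt\Big)^qdv=c-\frac qt+O(c^2+t^{-2}).
\]
Here we expanded the power on $|v|\le t/2$; the remaining range contributes $O(t^{-9})$. Thus $F_t'$ changes sign between $q/t\pm Ct^{-2}$. The tail is regular with $a=q$, (B) holds, and (T) holds exactly when $q\le1$.
\end{proof}

We next admit non-equivariant competitors. The tail condition below holds for every estimator that equals the BLEE for large $D$, and for every estimator with $a<0$.

\head{Theorem 2.1.2.} Suppose that (C1), (C2) and (A1)--(A3) hold. Let $\varrho(x)$ be either $1+|x|$ or $e^{|x|}$. Assume that $W\le C\varrho^{\,p}$ for some $p\ge1$, and that $f(z)\le C_j\varrho(|z|)^{-j}$ for every $j$. Let $\delta_\psi$ have a regular tail, with $e_\psi(t)\le Ct^{-2}$ for large $t$. Then $\delta_\psi$ is admissible among all estimators if, and only if, (B) holds.

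\begin{proof}
Necessity follows from Theorem 2.1.1. Assume (B). Since $a\le0$, (T) holds, and Steps 3 and 4 are available. Apply (2.1.7) with $\varphi=Ct^{-2}$, first to $y=1/t$ and then to $y=1/\log t$ (with $b=0$). This gives $\int\br\lambda^{-2}d\pi<\infty$ and then
\[
\int^\infty\frac{M(t)}{t\log^2t}\,dt<\infty. \tag{2.1.11}
\]
We now return to the original units for $c$, which affects only constants.

Write $x=(x_1,t)$ for the value of $(X_1,D)$, and $z=(s,v)=x-(\theta_1,\lambda)$. Let $\mu_t$ be the measure in $z$ induced by $f(s,s+t-\lambda)\,ds\,\pi(d\lambda)$. Then $F_t(c)=\int W(s-c)\,d\mu_t$, and $\int\varrho(|z|)^jd\mu_t\le C_jP(t)$ for every $j$. Put
\[
\zeta_n(x)=\max\Big\{0,1-\frac{\log\log(e+|x|)}n\Big\},\qquad\eta=\frac1{n(e+|x|)\log(e+|x|)},
\]
and $u=\zeta_n(x)$. Treating $|z|\le(e+|x|)/2$ and its complement separately, as in Step 5, we get $|\zeta_n(x-z)-u|\le C\eta\br z^2$. Direct integration gives
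\[
\int u\eta\,dx_1\le2,\qquad\int\eta^2dx_1\le\frac{C}{n^2(e+|t|)\log^2(e+|t|)}. \tag{2.1.12}
\]
For the finite prior $\zeta_n(\theta_1,\lambda)^2d\theta_1\pi(d\lambda)$, the unnormalized posterior loss of the estimate $x_1-c$ is
\[
F_{x,n}(c)=\int\zeta_n(x-z)^2W(s-c)\,d\mu_t .
\]
Let $\Delta_n(x)=F_{x,n}(\psi(t))-\inf_cF_{x,n}(c)$. It suffices to prove that $\int\Delta_n\,dx\to0$. The last paragraph of Step 5 then applies to any estimator $X_1-\tilde\psi(X_1,D)$.

By convexity $|W'|\le C\varrho^{\,p}$, so (2.1.10) holds for $F_{x,n}$. As before, $\Delta_n(x)\le C\eta^2M(t)$ for $t\in\mathcal G$. By (2.1.11) and (2.1.12), these $t$ contribute $O(n^{-2})$.

Let $t\notin\mathcal G$. Put $m=\mu_t(\Re^2)>0$ and $N=m^{-1}\int\varrho(|z|)^{p+4}d\mu_t\ge1$. By Jensen's inequality, $mN^j\le C_jP(t)$ for every $j\ge1$. For all real $c$,
\[
|F_{x,n}(c)-u^2F_t(c)|+|F'_{x,n}(c)-u^2F'_t(c)|\le C(u\eta+\eta^2)\,mN\varrho(c)^p. \tag{2.1.13}
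\]
We have $-W'\ge\kappa$ on $(-\infty,-1]$. So, for $c\ge2$,
\[
F_t'(c)\ge\kappa m-C\int_{s>c-1}\varrho(s)^pd\mu_t\ge m\{\kappa-CN/\varrho(c)\},
\]
and the same bound holds for $-F_t'(-c)$. Define $c_t\geq2$ by $\varrho(c_t)=C_2N$, with $C_2$ a large constant. Then $\pm F_t'(\pm c_t)\ge\kappa m/2$, and hence $|\psi(t)|<c_t\le C_2N$.

Let $\Lambda$ be a large constant. If $u>\Lambda N^{p+1}\eta$, then (2.1.13) shows that $F_{x,n}$ has a minimizer in $(-c_t,c_t)$. Therefore
\[
\Delta_n(x)\le2c_t|F'_{x,n}(\psi(t))|\le Cu\eta\,mN^{p+2}\le Cu\eta P(t).
\]
Otherwise $\Delta_n(x)\le F_{x,n}(\psi(t))\le C(u^2+\eta^2)mN^{p+1}\le C\eta^2P(t)$. By (2.1.12), $\int\Delta_n\,dx_1\le CP(t)$, and this bound is integrable over $\Re\setminus\mathcal G$.

Finally fix $t$ and $\varepsilon\in(0,1)$. Since $\pm F_t'(\psi(t)\pm\varepsilon)>0$, (2.1.13) places a minimizer of $F_{x,n}$ within $\varepsilon$ of $\psi(t)$ as soon as $u/\eta$ exceeds a constant depending on $t$ and $\varepsilon$. The same two cases now give $\Delta_n(x)\le C_t\varepsilon u\eta+C_{t,\varepsilon}\eta^2$. By (2.1.12), $\int\Delta_n\,dx_1\to0$. Dominated convergence in $t$ completes the proof.
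\end{proof}

Truncation at $\psi_0$ produces an estimator that agrees with $\delta_{\psi_0}$ on a set of positive measure. For such estimators the tail condition can be dropped, and the separation argument of Step 2 can be replaced with a construction. We need one more assumption.

\head{(A4):} There is a $c_1$ strictly between $c_0$ and $\psi_0(-\infty)$ with the following property. For every $c$ there is a $\Lambda>0$ such that $|k(c,v)|\le\Lambda|k(c_1,v')|$ whenever $v+\Lambda\le v'\le-\Lambda$.

\head{Theorem 2.1.3.} Suppose that (C1), (C2) and (A1)--(A4) hold, and let $\delta_\psi$ be any equivariant estimator. Suppose that $\psi=\psi_0$ on a set $A$ of positive measure, and that $\psi_0(t-\lambda)\ne\psi_0(t)$ for all $t\in A$ and $\lambda>0$. Then $\delta_\psi$ is E-admissible if, and only if, $\psi=\psi_0$ almost everywhere. If $\psi$ lies in the band and differs from $\psi_0$ on a set of positive measure, its risk is strictly reduced at every $\boldsymbol\theta\in\Theta_0$ by adding to $\psi$ either $-(\beta/\gamma)H$ from (2.1.4) or a small positive multiple of $(\beta/\gamma)h$, where $h$ is the step function (2.1.14).

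\begin{proof}
The function $\psi_0$ is the essentially unique minimizer of $R(0,\cdot)$, so $\delta_{\psi_0}$ is E-admissible. For the converse we normalize, so that $0<c_1<\psi_0(-\infty)$. If $\psi<\psi_0$ on a set of positive measure, then $\max(\psi,\psi_0)$ has smaller risk, since $r(\cdot,t-\lambda)$ is strictly decreasing up to $\psi_0(t-\lambda)\ge\psi_0(t)$. This is the argument of Garg and Misra (2021a). So assume $\psi\ge\psi_0$. If $\psi\ge c_1/2$ almost everywhere on a half-line $[T,\infty)$, Step 1 applies with $\varphi=5/(4t)$.

In the remaining case, shrink $A$ to a compact set of positive measure. Choose a bounded set $B$, of measure $|B|>0$, on which $\psi>\psi_0$ and $\psi$ stays in a compact subset of $\mathcal I$. As $k$ is monotone in $c$, one $\Lambda$ serves in (A4) for all $c$ in a neighbourhood of that compact set. Choose a bounded set $E$ of positive measure on which $\psi<c_1/2$, with $\inf E>\Lambda+\sup(A\cup B)$. It can be taken arbitrarily far to the right. For $\eta>0$ put
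\[
h=1_A+\eta h_1,\qquad h_1=-\frac{1_B}{|B|}+2\Lambda\frac{1_E}{|E|}. \tag{2.1.14}
\]

We use the notation (2.1.6). The contribution of $B$ to $G_{h_1}$ is positive at $\lambda=0$, and hence at least $2\kappa$ on some interval $[0,\lambda_1]$. On this interval the contribution of $E$ is at least $-2\Lambda\sup_{t\in E}|k(c_1,t-\lambda)|$, which exceeds $-\kappa$ if $E$ is far enough to the right. Fix such an $E$. Then $G_{h_1}>0$ on $[0,\lambda_1]$.

Next fix $L>\max(\lambda_1,\Lambda+\sup E)$ such that $k(c_1,v)<0$ for $v\le\sup E-L$. The hypothesis on $A$ gives $G_{1_A}(0)=0$ and $G_{1_A}(\lambda)>0$ for $\lambda>0$. So we can fix $\eta$ so small that $G_h>0$ on $[0,L]$. By uniform convergence, $R(\lambda,\psi+\varepsilon h)<R(\lambda,\psi)$ on $[0,L]$ for small $\varepsilon$.

For small $\varepsilon$ we also have $\psi+\varepsilon h\le c_1$ on $E$ and, by compactness, $\psi_0(t)+\varepsilon\le\psi_0(t-L)$ on $A$. Let $\lambda\ge L$, and put $m_\lambda=\inf_{t\in E}|k(c_1,t-\lambda)|>0$. The change on $A$ lowers the risk. The change on $E$ lowers it by at least $2\varepsilon\eta\Lambda m_\lambda$. By (A4), the change on $B$ raises it by at most $\varepsilon\eta\Lambda m_\lambda$. Hence the risk is strictly reduced for $\lambda\ge L$ as well.
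\end{proof}

The condition on $\psi_0(t-\lambda)$ is automatic when $\psi_0$ is strictly monotone. In that case, whenever truncation at $\psi_0$ changes an estimator, the result is either $\delta_{\psi_0}$ or inadmissible. We now apply the theorems to two standard models.

\head{Example 2.1.1.} Let $\mathbf X$ be bivariate normal with known variances $\sigma_1^2,\sigma_2^2$ and known correlation $\rho\in(-1,1)$, where $\rho\sigma_2\ne\sigma_1$. Let $W$ be any loss that satisfies (C1) and (C2) and grows at most exponentially, such as absolute error, squared error or LINEX loss. Put $\tau^2=\sigma_1^2+\sigma_2^2-2\rho\sigma_1\sigma_2$ and $b=\sigma_1(\rho\sigma_2-\sigma_1)/\tau^2$. Then
\[
r(c,v)=g(v)\,\overline W(c-bv),\qquad\overline W(x)=E[W(U-x)],
\]
where $g$ is the $N(0,\tau^2)$ density and $U\sim N(0,\sigma_1^2-b^2\tau^2)$. The function $\overline W$ is smooth, its second derivative is positive, and its derivatives grow at most exponentially. So (A1)--(A3) hold, and $\psi_0$ is linear with slope $b$. Assumption (A4) holds because $g(v')/g(v)\ge\exp\{\Lambda|v|/(2\tau^2)\}$ in the range concerned. Integration by parts gives $\beta=-b\tau^2\gamma$, so that
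\[
e_\psi(t)=\frac{\psi(t)-c_0}{\sigma_1(\sigma_1-\rho\sigma_2)} .
\]
The critical distance from the BLEE is thus $\sigma_1(\sigma_1-\rho\sigma_2)/t$ for every loss. By Corollary 2.1.1 and Theorem 2.1.2, the generalized Bayes estimator for the uniform prior on $\Theta_0$ is admissible among all estimators, for each of these losses. If $W$ is even, then $\psi_0(t)=bt$, while the restricted MLE has $\psi(t)=b\min(t,0)$. Theorem 2.1.3 gives an estimator that dominates it.

\head{Example 2.1.2.} Let $X_i-\theta_i$ be independent exponential variables with known means $\sigma_i$, and let $W(t)=t^2$. Put $\sigma=\sigma_1\sigma_2/(\sigma_1+\sigma_2)$. Then
\[
r(c,v)=g(v)\{(c-\psi_0(v))^2+\sigma^2\},\qquad\psi_0(v)=\sigma+\max(0,-v),
\]
where $g(v)=\min(e^{v/\sigma_1},e^{-v/\sigma_2})/(\sigma_1+\sigma_2)$. Assumptions (A1)--(A4) hold, with $c_0=\sigma_1$ and $\beta/\gamma=\sigma_1^2$. Truncating the restricted MLE and the BLEE gives, respectively,
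\[
\min(X_1,X_2)-\sigma\qquad\text{and}\qquad\min(X_1-\sigma_1,X_2-\sigma)
\]
(Vijayasree et al. (1995), Garg and Misra (2021a)). The first is $\delta_{\psi_0}$. It satisfies (B) with a point mass at $0$, so it is admissible by Theorem 2.1.2. The second is inadmissible by Theorem 2.1.3, applied with $A=(-\infty,\sigma-\sigma_1)$.

\subsection{\textbf{Estimation of the Larger Location Parameter $\theta_2$}}
\mbox{}\medskip

The risk of $\delta_\psi(\mathbf X)=X_2-\psi(D)$ has the form (2.1.1) with
\[
r(c,v)=\int W(s-c)f(s-v,s)\,ds .
\]
Define $c_0$, $\psi_0$, $k$, $\beta$, $\gamma$ and $e_\psi$ from this $r$, and read (A1)--(A4), (B) and (T) accordingly.

\head{Theorem 2.2.1.} Suppose that (C1), (C2) and (A1)--(A3) hold. An estimator $X_2-\psi(D)$ with a regular tail is E-admissible if, and only if, (B) and (T) hold. The remaining assertions of Theorems 2.1.1--2.1.3 and Corollary 2.1.1 also hold for $\theta_2$, under their respective hypotheses.

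\begin{proof}
Except for that of Theorem 2.1.2, the proofs use only (2.1.1) and the stated properties of $r$. In the proof of Theorem 2.1.2, replace $(X_1,\theta_1)$ with $(X_2,\theta_2)$ and $f(s,s+v)$ with $f(s-v,s)$.
\end{proof}

\head{Example 2.2.1.} In the normal model of Example 2.1.1, now with $\rho\sigma_1\ne\sigma_2$, we get $\beta/\gamma=-\sigma_2(\sigma_2-\rho\sigma_1)$, and the same conclusions follow. In the exponential model of Example 2.1.2, $r$ has the same form as before, with $\psi_0(v)=\sigma+\max(0,v)$, $c_0=\sigma_2$ and $\beta/\gamma=-\sigma_2^2$. The truncated BLEE has $\psi=\min(\psi_0,\sigma_2)$. Taking $A=(0,\sigma_2-\sigma)$, we see that it is inadmissible.

\section{\textbf{Admissible and Improved Estimators for Scale Parameters}}

Let $\mathbf X$ have the density $(\theta_1\theta_2)^{-1}f(x_1/\theta_1,x_2/\theta_2)$ on $(0,\infty)^2$, where $0<\theta_1\le\theta_2$. The loss is $W(\hat\theta/\theta_i)$ for $\hat\theta>0$, and the conditions on it become

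\head{(C1):} $W(1)=0$, and $W$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$;

\head{(C2):} $W$ is convex on $(0,\infty)$.
\medskip

In this section $D=\log(X_2/X_1)$ and $\lambda=\log(\theta_2/\theta_1)\ge0$. The scale equivariant estimators of $\theta_i$ are $\delta_\psi(\mathbf X)=X_i\psi(D)$, where $\psi$ takes values in $\mathcal I=(0,\infty)$. E-admissibility refers to this class.

\subsection{\textbf{Estimation of the Smaller Scale Parameter $\theta_1$}}
\mbox{}\medskip

The risk of $X_1\psi(D)$ has the form (2.1.1) with
\[
r(c,v)=\int_0^\infty W(cs)\,se^vf(s,se^v)\,ds .
\]
Define $c_0$, $\psi_0$, $k$, $\beta$, $\gamma$ and $e_\psi$ from this $r$. The BSEE is $c_0X_1$.

\head{Theorem 3.1.1.} Suppose that (C1), (C2) and (A1)--(A3) hold. An estimator $X_1\psi(D)$ with a regular tail is E-admissible if, and only if, (B) and (T) hold. The remaining assertions of Theorem 2.1.1 and Corollary 2.1.1 also hold, and so does Theorem 2.1.3 under (A4).

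\begin{proof}
The function $r$ is again convex and differentiable in $c$. The cited proofs use only this, (2.1.1) and (A1)--(A4), and they allow any open interval $\mathcal I$. The perturbed functions stay in $\mathcal I$. Indeed, in normalized form, $0\le\psi-H\le\psi$ where $H>0$, and $\psi\le\psi+\varepsilon y\le2d$ where $y>0$. The functions $h\in\mathcal H$ are bounded and are supported where $\psi$ lies in a compact subset of $\mathcal I$.
\end{proof}

\head{Example 3.1.1.} Let $X_i/\theta_i$ be independent gamma variables with known shapes $\alpha_i$, and let $W(t)=(t-1)^2$. Put $\alpha=\alpha_1+\alpha_2$. The density of $D-\lambda$ is $g(v)\propto e^{\alpha_2v}(1+e^v)^{-\alpha}$. The function $r$ is quadratic in $c$, with constant term $g(v)$, and
\[
k(c,v)=\frac{2\alpha(\alpha+1)g(v)}{(1+e^v)^2}\{c-\psi_0(v)\},\qquad\psi_0(v)=\frac{1+e^v}{\alpha+1}.
\]
So (A1)--(A4) hold. Here $c_0=1/(\alpha_1+1)$, $\gamma=2\alpha_1(\alpha_1+1)$ and $\beta=-2\alpha_1/(\alpha_1+1)$. Every estimator $X_1\psi(D)$ with
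\[
\liminf_{t\to\infty}\,t\Big\{\frac1{\alpha_1+1}-\psi(t)\Big\}>\frac1{(\alpha_1+1)^2}
\]
is therefore inadmissible, and by Corollary 2.1.1 the constant cannot be lowered. The improved BSEE and the improved restricted MLE of Garg and Misra (2021a) are
\[
\min\Big\{\frac{X_1}{\alpha_1+1},\frac{X_1+X_2}{\alpha+1}\Big\}\qquad\text{and}\qquad\min\Big\{\frac{X_1}{\alpha_1},\frac{X_1+X_2}{\alpha+1}\Big\}.
\]
Both are inadmissible, and (2.1.14) gives dominating estimators.

\head{Example 3.1.2.} Consider the dependent gamma model $f(z_1,z_2)=e^{-\max(z_1,z_2)}-e^{-z_1-z_2}$, with $W(t)=(t-1)^2$. Put $l=\max(1,e^v)$ and $m=1+e^v$. Then $r$ is quadratic in $c$, with constant term $e^v(l^{-2}-m^{-2})$, and
\[
k(c,v)=12e^v(l^{-4}-m^{-4})\{c-\psi_0(v)\},\qquad\psi_0(v)=\frac14\,\frac{\int_l^mx^{-4}dx}{\int_l^mx^{-5}dx}.
\]
Thus $4\psi_0(v)$ is the mean of the density proportional to $x^{-5}$ on $[l,m]$, and $\psi_0$ increases strictly from $1/4$ to $\infty$. The factor in front of $c-\psi_0(v)$ is of exact order $e^{2v}$ as $v\to-\infty$. Hence (A1)--(A4) hold, with $c_0=1/3$. The improved BSEE $X_1\min\{1/3,\psi_0(D)\}$ is inadmissible.

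\subsection{\textbf{Estimation of the Larger Scale Parameter $\theta_2$}}
\mbox{}\medskip

The risk of $X_2\psi(D)$ has the form (2.1.1) with
\[
r(c,v)=\int_0^\infty W(cs)\,se^{-v}f(se^{-v},s)\,ds .
\]
With all quantities defined from this $r$, the proof of Theorem 3.1.1 applies without change.

\head{Theorem 3.2.1.} Suppose that (C1), (C2) and (A1)--(A3) hold. An estimator $X_2\psi(D)$ with a regular tail is E-admissible if, and only if, (B) and (T) hold. The remaining assertions of Theorem 3.1.1 also hold for $\theta_2$.

\head{Example 3.2.1.} In the model of Example 3.1.1, $\psi_0(v)=(1+e^{-v})/(\alpha+1)$, $c_0=1/(\alpha_2+1)$ and $\beta/\gamma=1/(\alpha_2+1)^2$. For every $c$, $|k(c,v)|$ is of exact order $e^{(\alpha_2+1)v}$ as $v\to-\infty$, and (A1)--(A4) hold. Hence the improved BSEE $\max\{X_2/(\alpha_2+1),(X_1+X_2)/(\alpha+1)\}$ is inadmissible.

\section{\textbf{Concluding Remarks}}

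For each of the four estimation problems, conditions (B) and (T) decide whether an equivariant estimator with a regular tail has an equivariant improvement. The results have the following limits. Assumptions (A1)--(A3) are stronger than those needed for truncation alone. In particular, they require $D$ to have a positive density on the whole line. The improvement in Step 2 is obtained by separation and is not explicit in general. Admissibility among all estimators has been proved only for the location estimators covered by Theorem 2.1.2 and its analogue for $\theta_2$. We have not obtained a complete criterion for estimators with irregular tails, or for more than two ordered parameters.

\begin{thebibliography}{99}

\bibitem{Be76} Berger, J. O. (1976). Admissibility results for generalized Bayes estimators of coordinates of a location vector. \emph{Ann. Statist.}, 4:334--356.

\bibitem{Bl51} Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.}, 22:22--42.

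\bibitem{BZ74} Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant estimators. \emph{Ann. Statist.}, 2:21--38.

\bibitem{Br71} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42:855--903.

\bibitem{Br79} Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. \emph{Ann. Statist.}, 7:960--994.

\bibitem{Br80} Brown, L. D. (1980). A necessary condition for admissibility. \emph{Ann. Statist.}, 8:540--544.

\bibitem{BH82} Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In \emph{Statistical Decision Theory and Related Topics III}, Vol. 1, pages 205--230. Academic Press.

\bibitem{CE91} Charras, A. and van Eeden, C. (1991). Bayes and admissibility properties of estimators in truncated parameter spaces. \emph{Canad. J. Statist.}, 19:121--134.

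\bibitem{CS70} Cohen, A. and Sackrowitz, H. B. (1970). Estimation of the last mean of a monotone sequence. \emph{Ann. Math. Statist.}, 41:2021--2034.

\bibitem{Fa64} Farrell, R. H. (1964). Estimators of a location parameter in the absolutely continuous case. \emph{Ann. Math. Statist.}, 35:949--998.

\bibitem{GM21a} Garg, N. and Misra, N. (2021a). Estimation of order restricted location/scale parameters of a general bivariate distribution under general loss function: Some unified results. arXiv:2111.00730.

\bibitem{GM21b} Garg, N. and Misra, N. (2021b). Componentwise equivariant estimation of order restricted location and scale parameters in bivariate models: A unified study. arXiv:2109.14997.

\bibitem{GM22} Garg, N. and Misra, N. (2022). Some unified results on isotonic regression estimators of order restricted parameters of a general bivariate location/scale model. arXiv:2207.00771.

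\bibitem{GM23} Garg, N. and Misra, N. (2023). A note on simultaneous estimation of order restricted location parameters of a general bivariate symmetric distribution under a general loss function. arXiv:2309.13880.

\bibitem{HK22} Hamura, Y. and Kubokawa, T. (2022). Robustness of a truncated estimator for the smaller of two ordered means. \emph{Statist. Papers}, doi:10.1007/s00362-022-01371-3.

\bibitem{KS94} Kubokawa, T. and Saleh, A. K. M. E. (1994). Estimation of location and scale parameters under order restrictions. \emph{J. Statist. Res.}, 28:41--51.

\bibitem{RWD88} Robertson, T., Wright, F. T., and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. John Wiley \& Sons.

\bibitem{Sa63} Sacks, J. (1963). Generalized Bayes solutions in estimation problems. \emph{Ann. Math. Statist.}, 34:751--768.

\bibitem{SS96} Shao, P. Y.-S. and Strawderman, W. E. (1996). Improving on the MLE of a positive normal mean. \emph{Statist. Sinica}, 6:259--274.

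\bibitem{St64} Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. \emph{Ann. Inst. Statist. Math.}, 16:155--160.

\bibitem{vE06} van Eeden, C. (2006). \emph{Restricted Parameter Space Estimation Problems}. Lecture Notes in Statistics 188. Springer.

\bibitem{VMS95} Vijayasree, G., Misra, N., and Singh, H. (1995). Componentwise estimation of ordered parameters of $k\ (\ge2)$ exponential populations. \emph{Ann. Inst. Statist. Math.}, 47:287--307.

\end{thebibliography}
\end{document}
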